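# Quadratic Observer Design over Lossy Round-Robin Networks Can Lose a Factor Equal to the Number of Samplers

Claude

*Autonomous unpublished manuscript*

**Abstract.** Tadenuma, Ogura and Sugimoto gave linear matrix inequalities (LMIs) for designing an observer whose $p$ samplers share a lossy channel in round-robin order. They left open how conservative the LMIs are. Let $T$ be the sampling period and $\bar d$ the bound on successive dropouts. Let $\omega$ and $h$ be the highest frequency and the total growth rate of the unstable modes. For every detectable plant, we show that the LMIs are feasible if $p(\bar d+1)T(\sqrt\omega+2\sqrt h)^2<\pi$. If $\omega>0$ and an explicit fast-sampling condition holds, no gains of this observer tolerate $\bar d\ge\pi/(\omega T)$. A better design can then gain at most the factor $p(1+2\sqrt{h/\omega})^2$. Our main result is that the limiting factor $p$ is sharp, and that longer dropout windows in the Lyapunov function do not reduce it. For every $p\ge2$ and $m\ge1$, we construct plants on which all quadratic Lyapunov functions depending on $m$ consecutive dropout counts lose a factor arbitrarily close to $p$, whatever the gains. Order four suffices when $m<p$.

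## 1. Introduction

When several sensors share an unreliable channel, a designer needs to know how many successive dropouts an observer can survive. The usual answer comes from LMIs built on quadratic Lyapunov functions. Dačić and Nešić (2008) took this route for scheduled networks, and Ferrante and Seuret (2021) took it for aperiodic sampling. Tadenuma et al. (2018) treated a round-robin protocol in which each sampler retransmits until it succeeds. They observed that shortening the sampling period can make their LMIs infeasible, and raised the question of conservativeness.

The general theory measures conservativeness by the growth rate. In dimension $n$, a quadratic Lyapunov function can overestimate this rate by a factor $\sqrt n$ (Ando and Shih, 1998). Lee and Dullerud (2006) let the function depend on a window of $m$ consecutive modes, and proved that some $m$ certifies any given stable system. Philippe et al. (2016) bounded the remaining factor by $n^{1/(2m+2)}$. Ahmadi and Jungers (2016) showed that several classes of Lyapunov functions of bounded complexity miss some stable systems. These results concern given matrices. They do not say how many dropouts are lost once the gains are optimized. On the side of necessary conditions, Jungers et al. (2018) decided observability under constrained losses. Karafyllis et al. (2019) noted that the sampling intervals of the unit harmonic oscillator must be bounded by less than $\pi$.

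In this paper, we determine the worst-case loss for fast-sampled plants whose unstable modes grow slowly compared with their highest frequency. The loss is the number of samplers. The upper bound follows from two spectral conditions, one sufficient for the LMIs and one necessary for the observer. The lower bound is a construction that works at every level of the Lee–Dullerud hierarchy. In it, constant gains tolerate almost $p$ times as many dropouts as that level can certify for any gains. We know of no earlier sharp bound of this kind. We also show that the LMIs are exact for plants with two unstable modes, provided that the other modes are asymptotically stable and every sampler sees the unstable subspace. This covers the example of Tadenuma et al.

Section 2 sets up the problem, Section 3 states and proves the results, and Section 4 returns to that example.

### Notations

We write $\mathrm j$ for the imaginary unit, $|\cdot|$ for the Euclidean norm, $|x|_P^2=x^\top Px$ and $\mathbf{He}(M)=M+M^\top$. The spectral and Frobenius norms are $\|\cdot\|$ and $\|\cdot\|_F$. Sampler indices are taken modulo $p$. We use the following converse Lyapunov theorem.

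**Lemma 1** (Philippe et al., 2016, Theorem 2.3). *Attach an $n\times n$ matrix to each edge of a finite strongly connected directed graph, with parallel edges allowed. Suppose that the products along every infinite path tend to zero. Then there are norms $N_v$, one for each node, and $\gamma<1$ such that $N_w(Fx)\le\gamma N_v(x)$ whenever an edge from $v$ to $w$ carries $F$.*

## 2. Problem Formulation

Consider the plant $\dot x=Ax+Bu$, $y=Cx$, where $x\in\mathbb R^n$ and $C$ has rows $c_1,\dots,c_p$. One transmission is attempted every $T$ time units. Sampler $i$ keeps sending fresh samples of $y_i$ until one arrives, and then sampler $i+1$ takes over. Reception number $k$ thus comes from sampler $i_k=k+1$ at time $t_k$, where
$$t_0=0,\qquad t_{k+1}-t_k=(d_k+1)T,\qquad d_k\in\{0,\dots,\bar d\}.$$
For $0\le l\le d_k$ and $t_k+lT\le t<t_k+(l+1)T$, the observer is
$$\dot{\hat x}=A\hat x+Bu+L_{i_k}^{l}\bigl(y_{i_k}(t_k)-c_{i_k}\hat x(t_k)\bigr).\tag{1}$$

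**Problem 2.** *Find gains $L_i^l$ such that $\varepsilon=x-\hat x$ tends to zero for all initial states and all patterns $(d_k)$.*

Put $\mathcal A_d=e^{A(d+1)T}$ and $\Gamma=\int_0^Te^{At}dt$. The errors $\varepsilon_k=\varepsilon(t_k)$ obey
$$\varepsilon_{k+1}=F_{i_k}^{d_k}\varepsilon_k,\qquad F_i^d=\mathcal A_d-K_i^dc_i,\qquad K_i^d=\sum_{l=0}^de^{A(d-l)T}\Gamma L_i^l .\tag{2}$$
Convergence of $\varepsilon_k$ implies convergence of $\varepsilon(t)$. The matrix $\Gamma$ is invertible unless $A$ has a nonzero eigenvalue in $(2\pi\mathrm j/T)\mathbb Z$. When it is invertible, the $K_i^d$ can be chosen freely. In particular,
$$L_i^0=\Gamma^{-1}e^{AT}\ell_i,\quad L_i^l=0\ \ (l\ge1)\qquad\text{gives}\qquad F_i^d=\mathcal A_d(I-\ell_ic_i).\tag{3}$$
We call (3) the observer with *constant gains* $\ell_i$.

For a parameter $\lambda\neq0$, the LMIs of Tadenuma et al. ask for $P_i^d\succ0$, $X_i^d$ and $G_i^d$ such that, for all $i,d,d'$,
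$$\begin{pmatrix}-P_i^d+\mathbf{He}(X_i^d\mathcal A_d-G_i^dc_i)&*\\-(X_i^d)^\top+\lambda(X_i^d\mathcal A_d-G_i^dc_i)&P_{i+1}^{d'}-\lambda\mathbf{He}(X_i^d)\end{pmatrix}\prec0.\tag{4}$$
They prove that $K_i^d=(X_i^d)^{-1}G_i^d$ then gives $(F_i^d)^\top P_{i+1}^{d'}F_i^d\prec P_i^d$, and so solves Problem 2 when $\Gamma$ is invertible. This inequality is the first level of the following hierarchy.

**Definition 3.** A *certificate of depth $m$* for given gains consists of an offset $m_0\in\{0,\dots,m\}$ and matrices $P_i^w\succ0$, $w\in\{0,\dots,\bar d\}^m$, such that
$$(F_{i_k}^{d_k})^\top P_{i_{k+1}}^{w_{k+1}}F_{i_k}^{d_k}\prec P_{i_k}^{w_k},\qquad w_k=(d_{k-m_0},\dots,d_{k-m_0+m-1}),$$
for all patterns and all $k\ge m_0$.

The window may lie in the past, in the future, or in both. A certificate of depth one is also a certificate of every larger depth.

Consider the eigenvalues of $A$ with nonnegative real part, counted with multiplicity. Let $\omega$ be the largest of their imaginary parts and $h$ the sum of their real parts. Both are zero if there are no such eigenvalues. Some results need the next assumption.

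**Assumption 4** (fast sampling). We have $\omega>0$, and $A$ has an eigenvalue $\sigma+\mathrm j\omega$ with $(\omega T)^2\le\min\{1,\sigma/(p\omega)\}$.

This holds for all small $T$ as soon as $\omega>0$ and a mode of frequency $\omega$ is strictly unstable.

## 3. Limits of the Observer Design

### 3.1 Main Results

We begin with a guarantee that involves neither the order of the plant nor the conditioning of $(A,C)$.

**Theorem 5.** *Let $(A,C)$ be detectable, and suppose that*
$$p(\bar d+1)T\,(\sqrt\omega+2\sqrt h)^2<\pi.\tag{5}$$
*Then (4) is feasible for all large $|\lambda|$, and constant gains solve Problem 2.*

**Theorem 6.** *Under Assumption 4, Problem 2 has no solution if $\bar d\ge\pi/(\omega T)$.*

Together, these theorems limit what any other method of choosing the gains can achieve.

**Corollary 7.** *Let $(A,C)$ be detectable and let Assumption 4 hold. If (4) is infeasible for the bound $\bar d$ and every $\lambda$, then Problem 2 has no solution for any bound*
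$$\bar d'\ge p\,\bigl(1+2\sqrt{h/\omega}\bigr)^2(\bar d+1).$$

*Proof.* Inequality (5) must fail for $\bar d$. Hence $\bar d'\omega T\ge\pi$, and Theorem 6 applies. ∎

The main result is that the factor $p$ cannot be reduced, at any depth.

**Theorem 8.** *Let $p\ge2$, $m\ge1$ and $0<\epsilon<1$. There are an observable plant of order $8\lceil(m+1)/p\rceil-4$ with $p$ samplers, a period $T$ and a bound $\bar d\ge1/\epsilon$ with the following properties.*

1. *Assumption 4 holds, and $h\le\epsilon\omega$.*
2. *For the bound $\bar d$, no gains in (1) admit a certificate of depth $m$. In particular, (4) is infeasible for every $\lambda$.*
3. *The constant gains $\ell_i=T^{3/2}c_i^\top$ solve Problem 2 for every bound $\bar d'\le(1-\epsilon)\,p\,(\bar d+1)$.*

**Remark 9.** For $p\ge2$, letting $\epsilon\to0$ shows that the constant $\pi$ is optimal in both Theorem 5 and Theorem 6. A sampling condition is needed in Theorem 6. Indeed, take a planar plant with eigenvalues $\sigma\pm\mathrm j\omega$, $C=I$ and $T=\pi/\omega$. Then every $\mathcal A_d$ is a multiple of $I$, and $\ell_i=c_i^\top$ is deadbeat for every $\bar d$.

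### 3.2 Proof of Theorems 5 and 6

Say that matrices $F_i^d$ have *property (Q)* if there are $P_i\succ0$ with $(F_i^d)^\top P_{i+1}F_i^d\prec P_i$ for all $i$ and $d$.

**Lemma 10.**

1. *Suppose that $P_i\succ0$ satisfy $|\mathcal A_dx|_{P_{i+1}}<|x|_{P_i}$ for all $i$, $d$ and nonzero $x\in\ker c_i$. Then $\mathcal A_d(I-\ell_ic_i)$ has property (Q) for some $\ell_i$.*
2. *Block upper triangular matrices have property (Q) if each family of diagonal blocks has it.*
3. *If $\mathcal A_d(I-\ell_ic_i)$ has property (Q), then (4) is feasible for all large $|\lambda|$.*

*Proof.* For (1), choose $\ell_i$ so that $I-\ell_ic_i$ is the $P_i$-orthogonal projection onto $\ker c_i$. Take $\ell_i=0$ if $c_i=0$.

For (2), rescale the blocks of coordinates until the off-diagonal blocks are small, and use block diagonal $P_i$.

For (3), take $P_i^d=P_i$, $X_i^d=P_{i+1}/\lambda$ and $G_i^d=X_i^d\mathcal A_d\ell_i$. As $|\lambda|\to\infty$, the matrix in (4) tends to
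$$\begin{pmatrix}-P_i&*\\P_{i+1}F_i^d&-P_{i+1}\end{pmatrix},$$
which is negative definite by a Schur complement. ∎

The next lemma combines three known devices. They are a Markov–Bernstein estimate for exponential sums (Borwein et al., 1994), a Riccati clock (Carnevale et al., 2007), and a Wirtinger-type term (Liu and Fridman, 2012). We let the clock become negative, which yields the constant $\pi$ instead of $\pi/2$.

**Lemma 11.** *Let $(A,c)$ be an observable single-output pair whose eigenvalues have positive real parts. Suppose that the imaginary parts are at most $\omega$, that $\operatorname{tr}A\le h$, and that (5) holds. Then the hypothesis of Lemma 10(1) holds when one sampler measures $cx$ and the other rows are zero.*

*Proof.* Choose coordinates in which $\int_0^\infty e^{-A^\top t}c^\top ce^{-At}dt=I$. Then
$$A+A^\top=c^\top c,\qquad |c|^2\le2h.$$
In a Schur basis, $A=\mathrm jD+R$. Here $D$ is real diagonal with $\|D\|\le\omega$, and $R$ is upper triangular with positive diagonal. Hence
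$$\|R\|_F^2<\tfrac12\|R+R^*\|_F^2=\tfrac12|c|^4\le2h^2,$$
and so $\|A\|<\omega+\sqrt2\,h$.

Put $H=(\bar d+1)T$, $a=\sqrt\omega$ and $b=\sqrt h$. Define
$$\theta=\frac b{a+2b}\in(0,\tfrac12],\qquad\gamma=(a+2b)(a+b).$$
Condition (5) says that $\gamma pH<\pi(1-\theta)$. Therefore
$$\phi(t)=-\gamma\cot\bigl(\pi\theta+\gamma(pH-t)\bigr)$$
is finite on $[0,pH]$. It satisfies $\dot\phi=-\gamma^2-\phi^2$ and decreases to $-\gamma\cot\pi\theta$.

We have $\cot\pi\theta\le(1-\theta)/(2\theta)=(a+b)/(2b)$. For $\theta\le0.36$ this follows from $\cot x\le1/x$, and for larger $\theta$ it follows from $\cot\pi\theta<1/2$. Consequently,
$$\gamma^2-2h\gamma\cot\pi\theta\ \ge\ (a+2b)(a+b)^3\ \ge\ (a^2+\sqrt2\,b^2)^2\ >\ \|A\|^2 .$$
We can thus fix $\alpha<\gamma^2$ such that
$$W(t)=\alpha I-A^\top A+\phi(t)c^\top c\succ0\qquad(0\le t\le pH).$$

Along $\dot x=Ax$, with $y=cx$, we have $\frac d{dt}|x|^2=y^2$ and $\frac d{dt}|Ax|^2=\dot y^2$. It follows that
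$$\frac d{dt}|x|_{W(t)}^2=-(\gamma^2-\alpha)y^2-(\dot y-\phi y)^2 .$$
By observability, $|x|_{W(t)}$ is strictly decreasing along every nonzero solution. The matrix $W(t)$ is also nonincreasing in $t$. Hence, for $0\le l<p$, $0<g\le H$ and $x\ne0$,
$$|e^{Ag}x|_{W((l+1)H)}\le|e^{Ag}x|_{W(lH+g)}<|x|_{W(lH)}.$$
Let $i$ be the active sampler, and set $P_{i+l}=W(lH)$ for $l=1,\dots,p$. The last inequality settles the samplers other than $i$. It also settles sampler $i$, because $W(0)$ and $P_i=W(pH)$ define the same form on $\ker c$. ∎

*Proof of Theorem 5.* By (5) we have $\omega T<\pi$, so $\Gamma$ is invertible. By Lemma 10(3), it suffices to find constant gains with property (Q).

Replacing $A$ by $A+\delta I$, with $\delta>0$ small, preserves detectability and (5). Property (Q) for the new plant implies it for the old one. We may therefore assume that $A$ has no eigenvalue on the imaginary axis.

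Let $\mathcal U_0$ be the unstable subspace, and let $\mathcal U_i$ be the largest $A$-invariant subspace of $\mathcal U_{i-1}\cap\ker c_i$. Detectability gives $\mathcal U_p=0$. The map induced on $\mathcal U_{i-1}/\mathcal U_i$ is observable from $c_i$. Lemmas 11 and 10(1) give a gain for this quotient, which we lift to $\ell_i\in\mathcal U_{i-1}$. If the quotient is trivial, we take $\ell_i=0$.

The map $I-\ell_ic_i$ preserves the flag $\mathbb R^n\supseteq\mathcal U_0\supseteq\dots\supseteq\mathcal U_p$, and it induces the identity on every other quotient. So the matrices $\mathcal A_d(I-\ell_ic_i)$ are block triangular, and each unstable block has property (Q). The remaining block has it because $A$ is Hurwitz on $\mathbb R^n/\mathcal U_0$. Lemma 10(2) completes the proof. ∎

*Proof of Theorem 6.* Suppose that Problem 2 is solvable. Apply Lemma 1 to (2). Since $F_i^d=\mathcal A_d$ on $\ker c_i$, we obtain norms with
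$$N_{i+1}(\mathcal A_dx)<N_i(x)\qquad(0\ne x\in\ker c_i,\ 0\le d\le\bar d).\tag{6}$$
Identify an invariant plane of the eigenvalues $\sigma\pm\mathrm j\omega$ with $\mathbb C$, so that $e^{At}$ multiplies by $e^{(\sigma+\mathrm j\omega)t}$. In this plane choose $v_i\in\ker c_i$ of modulus one.

Put $\theta=\omega T$, and write $v_{i+1}=\pm e^{\mathrm j\beta_i}v_i$ with $\theta\le\beta_i<\theta+\pi$. The sum $\beta_1+\dots+\beta_p$ is a positive multiple of $\pi$. The integer $g=\lfloor\beta_i/\theta\rfloor$ satisfies $1\le g\le\bar d$ and $gT\ge\beta_i/(2\omega)$. Moreover,
$$e^{\mathrm j\beta_i}=ae^{\mathrm jg\theta}+be^{\mathrm j(g+1)\theta},\qquad a,b\ge0,\quad a+b\le1/\cos(\theta/2).$$
Using (6) with $d=g-1$ and $d=g$, we find
$$N_{i+1}(v_{i+1})\le\frac{e^{-\sigma\beta_i/(2\omega)}}{\cos(\theta/2)}\,N_i(v_i).$$
For $\theta\le1$ we have $1/\cos(\theta/2)\le e^{\theta^2/4}$. Multiplying over $i$ gives
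$$1\le\exp\Bigl(\frac{p\theta^2}4-\frac{\pi\sigma}{2\omega}\Bigr),$$
which contradicts Assumption 4. ∎

### 3.3 Proof of Theorem 8

The plant is a bank of slightly detuned oscillators. For $M$ rounds of a nominal pattern, it has a large subspace that produces only zero samples. This subspace defeats the certificates. Over much longer times, the detuning exposes every state to the samplers, and a low-gain observer exploits this.

**The plant.** Put
$$M=\lceil(m+1)/p\rceil,\qquad N=4M-2,\qquad s=\pi/p.$$
Fix $\eta\in(0,\min\{s,1\})$ so small that
$$(1-\epsilon)(\pi+2p\eta)\le\pi-2\eta.\tag{7}$$

Split $\{1,\dots,N\}$ into two sets $\mathcal E$ and $\mathcal F$ of size $2M-1$. Choose $\nu_1,\dots,\nu_N\in(-1,1)$ that are linearly independent over $\mathbb Q$. In each set, choose them so close to the $2M-1$ Gauss–Legendre nodes that their Lagrange polynomials have positive integrals over $[-1,1]$. This is possible because the Gauss–Legendre weights are positive.

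We take $T=s/D$ with $D$ a large integer. All constants below, including those in $O(\cdot)$, are independent of $T$. Define
$$q_r=\int_{-1}^1\prod_{l\ne r}\frac{\sin(\pi T(\nu-\nu_l)/2)}{\sin(\pi T(\nu_r-\nu_l)/2)}\,d\nu,$$
where $l$ runs over the set containing $r$. As $T\to0$, the integrands tend to the Lagrange polynomials, so the $q_r$ tend to positive limits. For each set, the integrands form the interpolation basis of the span of $e^{\mathrm j\pi Tk\nu}$, $|k|<M$. Hence
$$\sum_{r\in\mathcal E}q_re^{\mathrm j\pi Tk\nu_r}=\sum_{r\in\mathcal F}q_re^{\mathrm j\pi Tk\nu_r}=\int_{-1}^1e^{\mathrm j\pi Tk\nu}d\nu=:I_k\in\mathbb R\qquad(|k|<M).\tag{8}$$

The state space is $\mathbb C^N$, regarded as $\mathbb R^{2N}$. With $S=\operatorname{diag}(\nu_r)$, set
$$A=\sigma I+\mathrm j(I+TS),\qquad\sigma=T^{7/4},\qquad U(t)=e^{\mathrm jt}e^{\mathrm jTtS}.$$
Then $e^{At}=e^{\sigma t}U(t)$, and $U(t)$ is unitary.

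Let the row vector $a$ have entries $\sqrt{q_r}$ on $\mathcal E$ and zero on $\mathcal F$. Let $b$ have entries $\sqrt{q_r}$ on $\mathcal F$ and zero on $\mathcal E$. The samplers are
$$c_iz=\operatorname{Im}\bigl(\alpha_iU(-(i-1)s)z\bigr)\qquad(1\le i\le p),$$
where
$$\alpha_2=e^{\mathrm j(s+\eta/2)}(2a-b),\qquad\alpha_i=a+2b\quad(i\ne2).$$
Finally, let $\bar d+1=\lceil(s+\eta)/T\rceil$.

The frequencies $1+T\nu_r$ are distinct and positive, and $\alpha_1$ has no zero entry. So the plant is observable. As $T\to0$, we have $\omega\to1$, $h=2N\sigma\to0$, $\sigma/T^2\to\infty$ and $\bar d\to\infty$. Thus assertion 1 holds for small $T$, and so does $\bar d\ge1/\epsilon$. Since $\sigma>0$, the matrix $\Gamma$ is invertible.

**Lemma 12.** *There is an orthonormal basis of $\mathbb C^N$ whose real span $\Lambda$ satisfies*
$$c_{i_k}U(ks)v=0\qquad(v\in\Lambda,\ 0\le k<pM).$$

*Proof.* Let $i,i'\in\{1,2\}$ and $|k|<M$. By (8), the number $\alpha_iU(k\pi)\alpha_{i'}^*$ equals $5(-1)^kI_k$ if $i=i'$, and zero otherwise. The vectors $(\alpha_iU(l\pi))^*$, $0\le l<M$, therefore have a real Gram matrix. The Gram–Schmidt process applied to them uses only real coefficients. Complete its output to an orthonormal basis, and let $\Lambda$ be the real span.

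Then $\alpha_iU(l\pi)v$ is real for all $v\in\Lambda$, all $i$ and $0\le l<M$. For $k=lp+i-1$, we have $c_{i_k}U(ks)v=\operatorname{Im}(\alpha_iU(l\pi)v)=0$. ∎

**Proposition 13.** *For small $T$, no gains admit a certificate of depth $m$ for the bound $\bar d$.*

*Proof.* Suppose that some gains admit one, with offset $m_0$. Consider the patterns in which $d_k=D-1$ for all $k\neq pM-1$. All gaps then equal $s$, except for one free gap.

Since $m\le pM-1$, the windows $w_{m_0}$ and $w_{pM+m_0}$ avoid the free gap. The certificate thus uses the same matrix $P$ at these two receptions. The transition matrices from reception $0$ to $m_0$, and from $pM$ to $pM+m_0$, are also the same matrix $\Phi$. Neither $P$ nor $\Phi$ depends on the free gap. Define the positive semidefinite form $V(z)=|\Phi z|_P^2$.

Let $\varepsilon_0=v\in\Lambda$. By Lemma 12, the first $pM$ innovations vanish. So $\Phi v=e^{Am_0s}v$, which shows that $V\ne0$. We normalize $V$ to have spectral norm one. We also have $\varepsilon_{pM}=e^{At}v$, where $t=t_{pM}$. By choosing the free gap, we can make $t$ any multiple of $T$ with $|t-M\pi|\le\eta$. For these $t$, the certificate gives
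$$V(U(t)v)\le e^{-2\sigma t}V(v)\le e^{-\sigma}V(v).$$
For $|v|=1$, the left side has second derivative $O(1)$ in $t$. Linear interpolation between multiples of $T$ yields
$$V(U(t)v)\le e^{-\sigma}V(v)+O(T^2)\qquad(v\in\Lambda,\ |v|=1,\ |t-M\pi|\le\eta/2).\tag{9}$$

In an orthonormal basis of $\Lambda$, the Hermitian operator $S$ has matrix $S_1+\mathrm jS_2$, with $S_1$ real symmetric and $S_2$ real skew-symmetric. Choose the basis $v_1,\dots,v_N$ so that $S_1v_r=\xi_rv_r$. Then $|\xi_r|\le1$.

We now give each basis vector its own return time, $\tau_r=M\pi(1-T\xi_r)$. This choice cancels the first-order motion out of $\Lambda$:
$$\begin{aligned}(-1)^MU(\tau_r)v_r&=v_r+\mathrm jM\pi T(S-\xi_rI)v_r+O(T^2)\\&=v_r-M\pi T\,S_2v_r+O(T^2).\end{aligned}$$
Let $V_0$ be the real symmetric matrix of $V|_\Lambda$. Since $\operatorname{tr}(V_0S_2)=0$,
$$\sum_rV(U(\tau_r)v_r)=\operatorname{tr}V_0+O(T^2).$$
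Summing (9) over the pairs $(\tau_r,v_r)$ gives $(1-e^{-\sigma})\operatorname{tr}V_0=O(T^2)$. As $\sigma=T^{7/4}$, we conclude that $V(v_r)=O(T^{1/4})$ for every $r$.

Next take $t=M\pi+\eta/2$ in (9). Then $V(U(t)v_r)=O(T^{1/4})$, while
$$(-1)^MU(t)v_r=\cos(\eta/2)\,v_r+\sin(\eta/2)\,\mathrm jv_r+O(T).$$
Since $\sqrt V$ is a seminorm bounded by $|\cdot|$, it follows that $V(\mathrm jv_r)=O(T^{1/4})$. The vectors $v_r$ and $\mathrm jv_r$ form an orthonormal basis of $\mathbb R^{2N}$. So the trace of $V$ is $O(T^{1/4})$, which contradicts the normalization for small $T$. ∎

This proves assertion 2. For assertion 3, we first show that every free trajectory is visible for a long time, however the samples are placed.

**Lemma 14.** *There are constants $\Theta,\xi,\mu>0$ such that the following holds for small $T$. For every unit vector $z$, there is an interval $J\subseteq[0,\Theta/T]$ of length $\xi/T$ with*
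$$|c_1U(t)z|+|c_2U(t+g)z|\ge\mu\qquad(t\in J,\ 0\le g\le\pi-\eta).$$

*Proof.* Put
$$R_{\mathcal E}=\sum_{r\in\mathcal E}\sqrt{q_r}\,|z_r|,\qquad R_{\mathcal F}=\sum_{r\in\mathcal F}\sqrt{q_r}\,|z_r|.$$
Let $\hat z$ be the real vector with entries $|z_r|$ on $\mathcal E$ and $\pm|z_r|$ on $\mathcal F$, with one common sign. The real numbers $\rho_1=(a+2b)\hat z$ and $\rho_2=(2a-b)\hat z$ satisfy
$$\rho_1\rho_2=2(R_{\mathcal E}^2-R_{\mathcal F}^2)\pm3R_{\mathcal E}R_{\mathcal F}.$$
For one choice of the sign, $|\rho_1\rho_2|\ge R_{\mathcal E}^2+R_{\mathcal F}^2\ge\min_rq_r$. Both factors are $O(1)$. So both have modulus at least some constant $\rho_0>0$.

Let $\xi>0$. The $\nu_r$ are rationally independent, so Kronecker's theorem shows that $\{e^{\mathrm j\theta S}:\theta\ge0\}$ is dense in the diagonal unitary group. By compactness, the part with $\theta\le\Theta_0$ is $\xi$-dense for some $\Theta_0$. Hence there is $\theta_*\in[0,\Theta_0]$ with $|e^{\mathrm j\theta_*S}z-\hat z|\le\xi$. Since $\|S\|\le1$,
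$$|e^{\mathrm j\theta S}z-\hat z|\le3\xi\qquad(|\theta-\theta_*|\le2\xi).$$

Take $\Theta=\Theta_0+\xi$ and $J=[\theta_*/T,(\theta_*+\xi)/T]$. For $T\le\xi/\pi$ and $t\in J$, we get
$$c_1U(t)z=\rho_1\sin t+O(\xi),\qquad c_2U(t+g)z=\rho_2\sin(t+g+\eta/2)+O(\xi),$$
with constants independent of $\xi$. Now use $|\sin t|+|\sin(t+\beta)|\ge|\sin\beta|$ with $\beta=g+\eta/2\in[\eta/2,\pi-\eta/2]$. The sum in the lemma is at least $\rho_0\sin(\eta/2)-O(\xi)$. It remains to fix $\xi$ small. ∎

**Proposition 15.** *For small $T$, the constant gains $\ell_i=T^{3/2}c_i^\top$ solve Problem 2 for every bound $\bar d'$ with $(\bar d'+1)T\le\pi-\eta$.*

*Proof.* Start from any reception, relabel it as reception $0$ at time $0$, and let $|\varepsilon_0|=1$. Put $\kappa=T^{3/2}$, $z_k=e^{-\sigma t_k}\varepsilon_k$ and $e_k=c_{i_k}z_k$. By (3),
$$z_{k+1}=U(t_{k+1}-t_k)\bigl(z_k-\kappa c_{i_k}^\top e_k\bigr).$$
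For small $T$ we have $\kappa|c_i|^2\le1$, and so $|z_{k+1}|^2\le|z_k|^2-\kappa e_k^2$.

Let $k_*$ be the first reception after time $\Theta/T+\pi$, and put $Y=\sum_{k<k_*}e_k^2$. Every gap is at least $T$, so $k_*=O(T^{-2})$. By the Cauchy–Schwarz inequality, there is a constant $C_0$ such that
$$|e_k-c_{i_k}U(t_k)z_0|\le O(\kappa)\sum_{l<k}|e_l|\le C_0\sqrt{TY}\qquad(k<k_*).$$

We claim that $Y\ge C_1/T$ for a constant $C_1>0$. This is clear if $C_0\sqrt{TY}\ge\mu/4$. Otherwise, apply Lemma 14 to $z_0$. Each reception $k$ of sampler 1 in $J$ is followed by a reception of sampler 2 within time $\pi-\eta$. Hence $|e_k|+|e_{k+1}|\ge\mu/2$. There are at least $\xi/(p\pi T)-1$ such pairs, and they are disjoint. This proves the claim.

It follows that $|z_{k_*}|^2\le1-C_1T^{1/2}$. On the other hand, $\sigma t_{k_*}=O(T^{3/4})$. Therefore
$$|\varepsilon_{k_*}|^2\le\bigl(1+O(T^{3/4})\bigr)\bigl(1-C_1T^{1/2}\bigr)<1$$
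for small $T$, uniformly over the patterns and the starting reception. The error thus contracts by a fixed factor over successive intervals of bounded length. ∎

*Proof of Theorem 8.* Only assertion 3 remains. For $T\le\eta$, we have $(\bar d+1)T\le s+2\eta$. If $\bar d'\le(1-\epsilon)p(\bar d+1)$, then (7) gives
$$(\bar d'+1)T\le(1-\epsilon)(\pi+2p\eta)+\eta\le\pi-\eta.$$
Proposition 15 now applies. ∎

### 3.4 Two Unstable Modes

The smallest plants in Theorem 8 have four unstable modes. With two, the situation is different.

**Theorem 16.** *Suppose that $A$ has exactly two eigenvalues with positive real part, counted with multiplicity, and none on the imaginary axis. Suppose also that no $c_i$ vanishes on the unstable subspace $\mathcal U$. Let $v_i$ span $\mathcal U\cap\ker c_i$, and define*
$$r_i=\inf\Bigl\{\max_{0\le d\le\bar d}|f(\mathcal A_dv_i)|\ :\ f\text{ linear on }\mathcal U,\ f(v_{i+1})=1\Bigr\}.$$
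*For every $T$ and $\bar d$, the following are equivalent:*

1. *Problem 2 is solvable.*
2. *$r_1\cdots r_p<1$.*
3. *The LMIs (4) are feasible for all large $|\lambda|$.*

*Proof.* If (1) holds, take norms as in (6). A supporting functional of $N_{i+1}$ at $v_{i+1}$ shows that $r_i<N_i(v_i)/N_{i+1}(v_{i+1})$. Multiplying over $i$ gives (2).

If (2) holds, choose $n_i>0$ with $r_i<n_i/n_{i+1}$ for all $i$. There are then functionals $f_i$ with $f_i(v_i)=n_i$ and $|f_{i+1}(\mathcal A_dv_i)|<n_i$ for all $d$. For small $\delta>0$, the forms $f_i(x)^2+\delta|x|^2$ satisfy the hypothesis of Lemma 10(1) on $\mathcal U$. Since $A$ is Hurwitz on $\mathbb R^n/\mathcal U$, the other two parts of that lemma give (3).

Finally, $\Gamma$ is invertible, so (3) implies (1) by the theorem of Tadenuma et al. ∎

## 4. Numerical Example

We apply Theorem 16 to the plant of Tadenuma et al. (2018):
$$A=\begin{pmatrix}0.05&-0.59&1.04&2.14\\0.57&-0.26&-0.26&-0.62\\-1.05&1.36&-0.62&1.51\\-1.48&-1.01&-0.35&0.09\end{pmatrix},\qquad C=\begin{pmatrix}1&0&0&0\\0&1&0&0\end{pmatrix}.$$
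The values below are rounded, and none of the theorems relies on them.

The eigenvalues are $\sigma\pm\mathrm j\omega=0.1965\pm2.1188\,\mathrm j$ and $-0.57\pm0.70\,\mathrm j$. An eigenvector for $\sigma+\mathrm j\omega$ has first two entries $1$ and $-0.188-0.305\,\mathrm j$. Both samplers therefore see $\mathcal U$, and the LMIs are exact for large $|\lambda|$.

In the coordinates used for Theorem 6, the angles from $v_1$ to $v_2$ and from $v_2$ to $v_1$ are $\beta_1=2.123$ and $\beta_2=1.019$, modulo $\pi$. For $\bar d=1$, expanding $v_{i+1}$ in the basis $\mathcal A_0v_i,\mathcal A_1v_i$ gives
$$\frac1{r_i}=\frac{e^{-\sigma T}|\sin(2\omega T-\beta_i)|+e^{-2\sigma T}|\sin(\omega T-\beta_i)|}{|\sin\omega T|}.$$

| $T$ | $1/r_1$ | $1/r_2$ | $1/(r_1r_2)$ | Problem 2 |
|---|---|---|---|---|
| 0.5 | 0.828 | 0.965 | 0.80 | unsolvable |
| 0.7 | 1.109 | 1.155 | 1.28 | solvable |

For this plant and $\bar d=1$, a shorter period can thus make Problem 2 itself unsolvable. At $T=0.5$, the pattern that alternates between one dropout and none places each sample close to a zero of the unstable oscillation. The non-monotonicity of the kind reported by Tadenuma et al. is therefore present in the problem, independently of the LMIs. We have not examined the additional loss caused by their fixed choice $\lambda=20$.

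## 5. Conclusion

For detectable plants under the fast-sampling assumption, the dropout bound certified by the round-robin observer LMIs can be improved by at most the factor $p(1+2\sqrt{h/\omega})^2$. As $h/\omega\to0$, the resulting factor $p$ is sharp. It remains sharp for path-dependent quadratic Lyapunov functions of any fixed depth $m$, on plants of order $O(1+m/p)$.

Our upper bound weakens when $h$ is large compared with $\omega$, and it says nothing when all unstable eigenvalues are real. We do not know whether a bound of order $p$ holds in those cases. The negative results concern the observer (1), and do not cover gains that remember earlier dropout counts.
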